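# A short proof of the module characterisation of generalised Behavior Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision structures, introduced by Biggar, Zamani and Shames, are control architectures given by finite acyclic graphs with one source and labelled arcs. The central theorem about them says that a decision structure with $k$ arc labels is structurally equivalent to a generalised Behavior Tree ($k$-BT) exactly when every quotient in its module decomposition is a path, or equivalently when its essential complexity is 1. We give a short, self-contained proof, in the same model and with the same conventions on actions. It rests on two observations: a structure covered by two proper modules is a series composition, and a convex part of a $k$-BT is a $k$-BT. The argument also repairs the decomposition itself. The uniqueness lemma behind the original proof fails on a structure with four nodes, for which the decomposition is left undefined. Ours exists for every decision structure, agrees with the original wherever that is defined, and can be computed in time $O(n^2k)$ for $n$ nodes.

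## 1 Introduction

A large controller is easier to understand if it can be cut into parts which interact through fixed interfaces. Behavior Trees (BTs) are popular in robotics largely because their subtrees are parts of this kind. Biggar, Zamani and Shames [1] made this precise. They represented reactive architectures as graphs called *decision structures*, defined *modules* in these graphs, and decomposed a structure recursively into modules. They then showed that the generalised Behavior Trees are the structures whose decomposition contains only paths [1, Theorem 6.15], and hence the structures of least *essential complexity* [1, Theorem 6.23].

The hard part of their argument is the construction of the decomposition. It starts from the maximal modules, and so has to describe in detail how two of them can overlap. In this paper we start from the *cuts* of a structure, which are the ways of writing it as "run $U$, and if it returns $\mathbf r$, run $V$". Cuts are linearly ordered, so a structure with a cut splits canonically into a path. If there is no cut, inspecting a single node shows that maximal modules cannot overlap at all. The characterisation then follows because every module of a $k$-BT is again a $k$-BT, and so is a single node or has a cut.

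Our contributions are this proof (Theorems 5.7 and 5.10) and a correction to the uniqueness lemma of [1] (Section 6). We keep the conventions of [1]: there are no Parallel or Decorator nodes, and there are enough actions and return values to tell nodes apart (Assumption 3.4). No result of [1] is assumed.

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 identifies the decision structures of $k$-BTs. Section 5 constructs the decomposition and proves the characterisation. Section 6 gives the counterexample and compares the two decompositions, and Section 7 concludes. The two central proofs appear in the main text and the rest are in the Appendix.

## 2 Related Work and Contributions

The definitions and the characterisation are due to [1], and $k$-BTs were introduced in [2]. The survey of Ögren and Sprague [8] presents the characterisation as the sense in which BTs are optimally modular, and refers to [1] for its proof.

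That proof has two stages. The first [1, Lemma 6.11] takes two overlapping maximal modules, locates their sources, and argues that their union, intersection and both differences are modules. It then compares longest path quotients. The second stage puts a $k$-BT into compressed form, matches it with the decomposition using claims from inside the first stage, and recovers the structure by module expansions. Of all this we retain only closure under unions. Our proof of the characterisation needs no intersections, differences, compressed forms or expansions. Avoiding differences is necessary, since they need not be modules. Lemma 4.2 is a shortened form of the argument for [1, Lemma 5.3].

The same authors later studied modules of finite state machines [3], and showed that a class of *thin* modules is closed under overlapping unions and intersections. Lemma 5.2 is the acyclic counterpart of the statement for unions, and we claim no novelty for it or for the device of following one label to an exit. We have not compared our proofs line by line with those of [3].

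The general plan, in which a structure either splits under an associative operation or is partitioned by its maximal modules, goes back to Gallai [5]; see also Möhring and Radermacher [7]. Tarjan and Valdes [10] give a related decomposition of flow graphs. Lemma 4.3 is modelled on the fact that induced subgraphs of cographs are cographs [4]. For two labels, the series structures of Section 4 are essentially the superpositional graphs studied by Peder [9].

## 3 Preliminaries

### 3.1 Mathematical notation

Graphs are finite and directed. As in [1], they have no parallel arcs. We write $Z[X]$ for the subgraph induced by a node set $X$. An arc *enters* $X$ if its head is in $X$ and its tail is not, and *leaves* $X$ in the opposite case. A *last node* of $X$ is a node of $X$ with no successor in $X$. In an acyclic graph every nonempty set has one. A set $X$ is *convex* if it contains every path whose two ends it contains. The length of a path is its number of arcs.

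### 3.2 Decision structures and generalised Behavior Trees

Fix a set $\mathcal R$ of *return values*.

**Definition 3.1.** A *decision structure* $Z$ is an acyclic graph with exactly one source, whose arcs are labelled from $\mathcal R$ so that arcs with the same tail have different labels. We write $N$ for its node set.

Every node is reachable from the source. Let $v\mathbf r$ denote the head of the $\mathbf r$-arc out of $v$, with $v\mathbf r=\bot$ if there is no such arc. The *$\mathbf r$-walk* from $v$ is the sequence $v, v\mathbf r, v\mathbf r\mathbf r,\dots$, which ends at $\bot$.

In use, each node carries an *action*, which has a return value in each state of the world. A state therefore determines an *input* $\rho:N\to\mathcal R$. On this input $Z$ starts at its source, moves from $v$ to $v\rho(v)$ for as long as that arc exists, and *selects* the node at which it stops.

**Definition 3.2.** Fix $k$ return values. A *$k$-BT* is a single leaf, or an expression $T_1*_{\mathbf r}T_2$ where $T_1,T_2$ are $k$-BTs and $\mathbf r$ is one of the $k$ values. Its nodes, for the purpose of inputs, are its leaves. A single leaf selects itself. The tree $T_1*_{\mathbf r}T_2$ selects the leaf $v$ selected by $T_1$, unless $\rho(v)=\mathbf r$, in which case it selects the leaf selected by $T_2$.

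Each $*_{\mathbf r}$ is associative, so this covers operators with more than two children. Ordinary BTs are the case $k=2$, and Teleo-reactive programs the case $k=1$.

**Definition 3.3.** Two architectures are *structurally equivalent* if there is a bijection between their nodes such that, whenever corresponding nodes carry the same action, both select the same action in every state.

**Assumption 3.4.** Given two architectures, some return value is used by neither. Nodes can be given pairwise distinct actions with any prescribed constant return values.

These conventions are also used in [1], in the proof of its Lemma 5.3. Under them, structural equivalence means that corresponding nodes are selected on every input.

## 4 Generalised Behavior Trees as decision structures

The operators of a $k$-BT can be applied directly to graphs.

**Definition 4.1.** Let $U$ and $V$ be disjoint decision structures. Their *series composition* $U*_{\mathbf r}V$ is their union, together with an $\mathbf r$-arc to the source of $V$ from each node of $U$ that has no $\mathbf r$-arc in $U$. This is a decision structure. A *series structure* is one built from single nodes by series compositions.

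**Lemma 4.2.** *A decision structure with $k$ distinct arc labels is structurally equivalent to a $k$-BT if and only if it is a series structure.*

The one property of this class that we need is that it is hereditary.

**Lemma 4.3.** *If $Z$ is a series structure and $X\subseteq N$ is nonempty and convex, then $Z[X]$ is a series structure.*

## 5 Modularity in decision structures

### 5.1 Modules

An *$\mathbf r$-exit* of a nonempty set $X\subseteq N$ is a value $x\mathbf r\notin X$ with $x\in X$. We allow $\bot$ as an exit. A last node of $X$ supplies an $\mathbf r$-exit for every $\mathbf r$.

**Definition 5.1.** A nonempty set $X\subseteq N$ is a *module* if

- **(M1)** $Z[X]$ has a unique source $s_X$, and every arc entering $X$ ends at $s_X$;
- **(M2)** for each $\mathbf r$, the set $X$ has only one $\mathbf r$-exit, written $e_{\mathbf r}(X)$.

Condition (M2) says that if some $\mathbf r$-arc leaves $X$, then every node of $X$ has an $\mathbf r$-arc, and those which leave $X$ share a head. So this is [1, Definition 6.3]. Single nodes and $N$ are modules, and $Z$ is *prime* if there are no others. A module is *proper* if it is not $N$, and *maximal* if it is maximal among the proper modules.

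We use three immediate facts about a module $X$.

- The $\mathbf r$-walk from any node of $X$ first leaves $X$ at $e_{\mathbf r}(X)$.
- Every path from the source of $Z$ to a node of $X$ contains $s_X$.
- $X$ is convex. Indeed, a path which left $X$ could only return at $s_X$, which reaches all of $X$, and this would close a cycle.

**Lemma 5.2.** *The union of two intersecting modules is a module.*

**Definition 5.3.** A nonempty set $A\subsetneq N$ is an *$\mathbf r$-cut* if no arc enters $A$, every node of $A$ has an $\mathbf r$-arc, and the arcs leaving $A$ are all $\mathbf r$-arcs with a common head. We call that node the *head* of the cut.

Equivalently, $Z=Z[A]*_{\mathbf r}Z[N\setminus A]$. A cut contains the source, its head is the unique source of its complement, and both sides are modules. Conversely, any cover by two proper modules gives a cut, even if they overlap. This is the key step.

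**Lemma 5.4.** *Let $X$ and $Y$ be proper modules with $X\cup Y=N$, where $X$ contains the source of $Z$. Then $X$ is a cut.*

*Proof.* No arc enters $X$, because $s_X$ is the source of $Z$. Some arc leaves $X$, because $X$ is proper. By (M2) it remains to show that all arcs leaving $X$ have the same label.

Let $q$ be a last node of $N\setminus Y$, so that $q\in X$. Every arc out of $q$ enters $Y$ and therefore ends at $s_Y$. So $q$ has at most one outgoing arc. But by (M2), every label on an arc leaving $X$ also occurs on an arc out of $q$. ∎

### 5.2 The module decomposition

A *modular partition* $P$ is a partition of $N$ into modules. Its *factors* are the structures $Z[X]$ for $X\in P$. The *quotient* $Z/P$ has node set $P$, with an $\mathbf r$-arc from $X$ to $Y\ne X$ whenever $Z$ has one. We call $P$ a *maximal partition* if its parts are maximal modules. We call it a *series partition* if it has at least two parts and $Z/P$ is a path whose arcs all have the same label.

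**Lemma 5.5.** *For any modular partition $P$, the quotient $Z/P$ is a decision structure. If $P$ is a maximal partition, then $Z/P$ is prime.*

**Lemma 5.6.** *The cuts of $Z$ form a chain under inclusion and all have the same label. There is a series partition if and only if there is a cut. In that case, dividing $N$ at all its cuts gives a series partition which refines every other.*

We call this the *finest* series partition. It is the unique series partition with the most parts.

**Theorem 5.7 (Decomposition).** *Let $Z$ be a decision structure with at least two nodes.*

1. *If $Z$ has a cut, it has a unique finest series partition.*
2. *If $Z$ has no cut, it has a maximal partition, and the quotient is prime.*
3. *There is at most one maximal partition. If $Z$ has both a cut and a maximal partition, then that partition has two parts and is the finest series partition.*

**Definition 5.8.** The *module decomposition* of $Z$ is formed as follows. If $Z$ has one node, stop. Otherwise take the finest series partition if $Z$ has a cut, and the maximal partition if it does not. Record the quotient, and decompose each factor in the same way.

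By Theorem 5.7, every decision structure has exactly one module decomposition. Each quotient in it is prime or is a path with a single label. Appendix A shows that it can be found in time $O(n^2k)$, where $n\ge2$ is the number of nodes and $k$ the number of labels.

### 5.3 Characterising modular architectures

We use the complexity measure of [1], in the form given in its Lemma 6.20. This is McCabe's measure [6] applied after joining all sinks to one new terminal node.

**Definition 5.9.** A decision structure with $n$ nodes, $a$ arcs and $s$ sinks has *cyclomatic complexity* $a+s-n+1$. The *essential complexity* of $Z$ is the largest cyclomatic complexity of a quotient in its module decomposition, or 1 if $Z$ is a single node.

**Theorem 5.10 (Characterisation).** *Let $Z$ be a decision structure with $k$ distinct arc labels. Under Assumption 3.4, the following are equivalent.*

- (a) *$Z$ is structurally equivalent to a $k$-BT.*
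- (b) *$Z$ is a series structure.*
- (c) *Every quotient in the module decomposition of $Z$ is a path.*
- (d) *$Z$ has essential complexity 1.*

*Proof.* Lemma 4.2 gives (a)⇔(b). We prove (b)⇔(c) by induction on the number of nodes. Both hold for a single node, so suppose there are at least two.

If $Z$ is a series structure, then it has a cut, so its first quotient is a path. The parts are modules and hence convex, so the factors are series structures by Lemma 4.3. By induction their quotients are paths too.

Conversely, assume (c). Let the first quotient be the path $P_1,\dots,P_m$, with labels $\mathbf r_1,\dots,\mathbf r_{m-1}$. By (M1) and (M2),
$$Z=Z[P_1]*_{\mathbf r_1}\bigl(Z[P_2]*_{\mathbf r_2}(\cdots *_{\mathbf r_{m-1}}Z[P_m])\bigr).$$
Each factor is a series structure by induction, so $Z$ is one.

Finally, in any decision structure,
$$a+s-n+1=1+\sum_{v\text{ not a sink}}\bigl(\operatorname{outdeg}(v)-1\bigr).$$
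This is at least 1, with equality exactly when no node has two outgoing arcs. Since all nodes are reachable from the source, that happens exactly for paths. Hence (c)⇔(d). ∎

Taking at most two labels, or at most one, gives the characterisations of BTs and of Teleo-reactive programs. We also recover the correspondence between factors and subtrees noted in [1]. A $k$-BT is in *compressed form* if every operator has at least two children and no operator has a child with the same operator.

**Corollary 5.11.** *Let $Z$ be the series structure built according to a $k$-BT $T$ in compressed form. The parts occurring in the module decomposition of $Z$ are the leaf sets of the proper subtrees of $T$.*

## 6 Illustrative Example

We now compare Definition 5.8 with the original. Lemma 6.11 of [1] asserts that exactly one of the following holds:

1. $Z$ has a unique maximal partition;
2. $Z$ has a unique longest series partition, whose quotient has length at least two.

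The decomposition in [1] uses whichever applies. In the second alternative we compare only paths with a single label, as the proof in [1] does. The next example shows that both alternatives can fail.

**Example 6.1.** Let $Z$ have four nodes and the arcs
$$a\xrightarrow{\ \mathbf s\ }b\xrightarrow{\ \mathbf s\ }c\xrightarrow{\ \mathbf s\ }d,\qquad a\xrightarrow{\ \mathbf f\ }c .$$
Modules are convex, so they are segments of $a,b,c,d$. The set $\{a,b\}$ has the two $\mathbf f$-exits $c$ and $\bot$. The sets $\{b,c\}$ and $\{b,c,d\}$ are entered at $c$. This leaves $\{a,b,c\}$ and $\{c,d\}$, which are both modules. They are the only maximal modules and they overlap, so there is no maximal partition.

The only modular partition with at least two parts and a path as its quotient is $\{\{a,b,c\},\{d\}\}$. That path has length one, so the second alternative fails too. The step of [1] which breaks is the claim that the difference of overlapping maximal modules is a module: here $\{a,b,c\}\setminus\{c,d\}=\{a,b\}$.

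Definition 5.8 splits $Z$ at its cut $\{a,b,c\}$, and then finds that this factor is prime. The essential complexity is 2, so $Z$ is not a $k$-BT.

**Remark 1 (The length of a path).** Counting nodes rather than arcs does not rescue the original lemma. The structure with one arc would then satisfy both alternatives.

By Theorem 5.7, the rule of [1] chooses the same partition as ours whenever it chooses one. For structures with at least two nodes, it fails to choose only when there is exactly one cut and no maximal partition. This never happens for a $k$-BT.

**Lemma 6.2.** *A series structure with at least two nodes has a maximal partition or at least two cuts.*

Factors of series structures are series structures, so the original recursion runs to completion on all of them. Thus Theorem 5.10 also holds with the original definition: $Z$ is equivalent to a $k$-BT exactly when the decomposition of [1] exists and all its quotients are paths. In particular, Theorems 6.15 and 6.23 of [1] stand.

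## 7 Conclusions and future work

Looking for cuts before maximal modules gives a canonical decomposition of every decision structure, and reduces the characterisation of $k$-BTs to a hereditary property. The results of [1] on decision trees and on verification are separate, and we have not revisited them. Our arguments use acyclicity to find last nodes and to order cuts. It would be interesting to know how much of Lemma 5.4 survives for the finite state machines of [3].

## Appendix A: Algorithms

Nothing in this appendix is needed for Theorems 5.7 and 5.10.

**Theorem A.1.** *For a decision structure with $n\ge2$ nodes and $k$ labels, all modules and the module decomposition can be found in time $O(n^2k)$.*

*Proof.* Run a depth-first search from the source, and number the nodes $1,\dots,n$ in decreasing order of finishing time. This is a topological order.

*Modules are intervals.* In a module $X$, the node $s_X$ is discovered first and finishes last. Let $t$ be the first node of $X$ to finish. Its successors have already finished, so $t$ is a last node of $X$, and every exit of $X$ other than $\bot$ has already finished. At that moment the search stack from $s_X$ to $t$ lies in $X$, by convexity. So only nodes of $X$ are discovered or finished from then until $s_X$ finishes.

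*Finding the modules.* The interval $[i,j]$ is a module exactly when

- no node of $[i+1,j]$ has a predecessor smaller than $i$, and
- for each $v\in[i,j]$ and each label $\mathbf r$, either $v\mathbf r$ is a node numbered at most $j$, or $v\mathbf r=j\mathbf r$.

Precompute the smallest predecessor of each node. For fixed $j$, both conditions can then be updated in time $O(k)$ as $i$ decreases. This tabulates all modules in time $O(n^2k)$.

*Modules of factors.* Let $Y$ be a module and $X\subseteq Y$. Then $X$ is a module of $Z[Y]$ if and only if it is a module of $Z$. For (M1), a node with a predecessor in $X$ is not $s_Y$, so it has the same predecessors in $Z$ and in $Z[Y]$. For (M2), the only possible $\mathbf r$-exit of $X$ outside $Y$ is $e_{\mathbf r}(Y)$, and passing to $Z[Y]$ just renames it $\bot$. So the same table serves for every factor.

*Decomposing.* By Lemma 5.4, the cuts of a factor $[i,j]$ are the intervals $[i,h]$, with $h<j$, for which $[i,h]$ and $[h+1,j]$ are modules. If there are none, we find the maximal partition from left to right. Each part is the longest proper module of the factor which starts at the first uncovered node. The arcs out of a part in the quotient can be read from its last node. This costs $O(n+k)$ per part, and there are fewer than $2n$ parts in total. ∎

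## Appendix B: Proofs

### B.1 Section 4 proofs

*Proof of Lemma 4.2.* An execution of $U*_{\mathbf r}V$ follows that of $U$ up to the node $v$ selected by $U$. It continues at the source of $V$ if $\rho(v)=\mathbf r$, and stops otherwise. This is the rule of Definition 3.2. By induction, every $k$-BT is structurally equivalent to the series structure built according to it. Each operator used contributes an arc, so a series structure with $k$ labels is equivalent to a $k$-BT.

For the converse it now suffices to show that equivalent decision structures $Z$ and $Z'$ are the same labelled graph, once corresponding nodes are identified. Let $\mathbf u$ be a return value used by neither. On the constant input $\mathbf u$ each selects its source, so the sources agree.

Suppose a labelled path from the source to $v$ is common to both, and let $\mathbf r$ be any return value. Give each node before $v$ on this path the label of its arc along the path. Give $v$ the value $\mathbf r$, and give every other node the value $\mathbf u$. By acyclicity no successor of $v$ lies on the path. So each structure selects the head of its $\mathbf r$-arc out of $v$ if it has one, and selects $v$ otherwise. Hence $Z$ and $Z'$ have the same arcs out of $v$. Induction on the distance from the source in $Z$ completes the proof. ∎

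*Proof of Lemma 4.3.* We use induction on $|N|$, the case of one node being clear. Write $Z=U*_{\mathbf r}V$ with $U,V$ series structures, and let $b$ be the source of $V$. The parts $X_U$ and $X_V$ of $X$ are convex in $U$ and $V$. If either is empty, we are done by induction.

Otherwise $U[X_U]$ and $V[X_V]$ are series structures, by induction. Take any $x\in X_U$ and $y\in X_V$. Follow the $\mathbf r$-walk from $x$ to $b$, and then a path from $b$ to $y$. By convexity all of this lies in $X$. So $b$ is the source of $V[X_V]$, and the $\mathbf r$-arc out of each $x\in X_U$ ends in $X_U$ or at $b$. Therefore $Z[X]=U[X_U]*_{\mathbf r}V[X_V]$. ∎

### B.2 Section 5 proofs

*Proof of Lemma 5.2.* Let $X,Y$ be modules and $z\in X\cap Y$. A path from the source to $z$ contains both $s_X$ and $s_Y$, say with $s_X$ no later than $s_Y$. By convexity $s_Y\in X$, so $s_X$ reaches every node of $X\cup Y$ within $X\cup Y$. An arc entering $X\cup Y$ ends at $s_X$ or $s_Y$. It therefore enters $X$, and so ends at $s_X$. This proves (M1).

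An $\mathbf r$-exit of $X\cup Y$ is $e_{\mathbf r}(X)$ or $e_{\mathbf r}(Y)$. In either case it lies on the $\mathbf r$-walk from $z$, with all earlier terms in $X\cup Y$. So it is the first term of that walk outside $X\cup Y$, which proves (M2). ∎

*Proof of Lemma 5.5.* The quotient has an $\mathbf r$-arc from $X$ to $Y$ exactly when $e_{\mathbf r}(X)=s_Y$, so there is at most one $\mathbf r$-arc out of $X$. A last node $t$ of $X$ has $t\mathbf r=e_{\mathbf r}(X)$ for every $\mathbf r$, so parallel arcs out of $X$ would give parallel arcs out of $t$. An arc from $X$ to $Y$ gives a path from $s_X$ to $s_Y$ inside $X\cup Y$, so $Z/P$ is acyclic. Every part not containing the source of $Z$ is entered by an arc, so $Z/P$ has a unique source.

Now let $M$ be a module of $Z/P$ with source $X$, and let $W$ be the union of the parts in $M$. Then $s_X$ reaches all of $W$ within $W$, and every arc entering $W$ ends at $s_X$. The only $\mathbf r$-exit of $W$ is $s_Y$ if $e_{\mathbf r}(M)=Y$, and is $\bot$ if $e_{\mathbf r}(M)=\bot$. So $W$ is a module of $Z$. If $1<|M|<|P|$, then $W$ is a proper module strictly containing a part, and $P$ is not a maximal partition. ∎

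*Proof of Lemma 5.6.* Each node of an $\mathbf r$-cut reaches its head along the $\mathbf r$-walk, and the head reaches every node outside the cut. So if cuts $A,A'$ were incomparable, a node of $A\setminus A'$ and a node of $A'\setminus A$ would reach each other. Hence the cuts form a chain $A_1\subsetneq\dots\subsetneq A_{m-1}$. If $A_i$ is an $\mathbf r$-cut, the $\mathbf r$-walk from the source leaves $A_i$ along an arc, and so also leaves $A_1$ along an arc. Thus all cuts have the same label $\mathbf r$.

Suppose there is a cut. Put $A_0=\emptyset$, $A_m=N$ and $P_i=A_i\setminus A_{i-1}$. For $1\le i<m$, the head $b_i$ of $A_i$ reaches $P_{i+1}$, and no arc enters $A_{i+1}$, so $b_i\in P_{i+1}$. An arc leaving $P_i$ cannot enter $A_{i-1}$, so it leaves $A_i$ and is an $\mathbf r$-arc to $b_i$. No arc leaves $P_m$, and every node outside $P_m$ has an $\mathbf r$-arc. This gives (M2) for each part. It also gives (M1), since $P_1$ is a cut and each node of $P_{i+1}$ other than $b_i$ has all its predecessors in $P_{i+1}$. So $P_1,\dots,P_m$ is a series partition.

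Conversely, let $Q_1,\dots,Q_l$ be any series partition, in path order. By (M1) and (M2), $Q_1\cup\dots\cup Q_j$ is a cut for each $j<l$. So $Z$ has a cut, and each $Q_j$ is a union of sets $P_i$. ∎

*Proof of Theorem 5.7.* Part (1) is Lemma 5.6.

For (2), single nodes are proper modules, so the maximal modules cover $N$. If two distinct maximal modules met, their union would be $N$ by Lemma 5.2, and Lemma 5.4 would give a cut. So they form a partition, and its quotient is prime by Lemma 5.5.

For (3), let $P$ be a maximal partition and $M$ a proper module. Suppose $M$ meets two parts $X$ and $X'$. Lemma 5.2 and maximality give $M\cup X=N=M\cup X'$. Then the nonempty set $N\setminus M$ lies in $X\cap X'$, which is impossible. So every proper module lies inside a part. It follows that $P$ is the set of all maximal modules, and so is unique. If $A$ is a cut, then $A$ and $N\setminus A$ each lie inside a part, so $P=\{A,N\setminus A\}$. This determines $A$ as the part containing the source, so $A$ is the only cut. ∎

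*Proof of Corollary 5.11.* Let $T$ have root $*_{\mathbf r}$, and let its children have leaf sets $Q_1,\dots,Q_l$. These form a series partition with label $\mathbf r$. If it were not the finest, Lemma 5.6 would give an $\mathbf r$-cut $A$ strictly between $Q_1\cup\dots\cup Q_{i-1}$ and $Q_1\cup\dots\cup Q_i$ for some $i$. The head of $A$ would lie in $Q_i$, so $A\cap Q_i$ would be an $\mathbf r$-cut of $Z[Q_i]$. But the $i$th child is a leaf or has a different root operator. So $Z[Q_i]$ has no cut or has a cut with another label, contradicting Lemma 5.6. Now apply induction to the children. ∎

### B.3 Section 6 proofs

*Proof of Lemma 6.2.* In a series structure, arcs with the same head have the same label. This follows by induction, since the new arcs of $U*_{\mathbf r}V$ end at a node which previously had no incoming arcs.

Suppose there is no maximal partition. Then two distinct maximal modules $X,Y$ meet, and $X\cup Y=N$ by Lemma 5.2. By Lemma 5.4 we may assume that $X$ is an $\mathbf r$-cut. We show that $A=N\setminus Y$, a nonempty proper subset of $X$, is another.

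A last node of $N\setminus X$ is a sink of $Z$ and lies in $Y$. By (M2) no arc leaves $Y$, so no arc enters $A$. Every node of $A$ has an $\mathbf r$-arc, because $A\subseteq X$. The arcs leaving $A$ all end at $s_Y$, and they include the $\mathbf r$-arc out of a last node of $A$. So they all have label $\mathbf r$, and $A$ is a cut. ∎
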